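\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\def\eps{\epsilon}
\def\cB{{\cal B}}
\def\cN{{\cal N}}
\def\cO{{\cal O}}
\def\tO{\widetilde{\cal O}}
\def\cS{{\cal S}}
\def\cU{{\cal U}}
\def\cX{{\cal X}}
\def\cY{{\cal Y}}
\def\E{\mathbb{E}}
\def\hY{\hat Y}
\def\hH{\hat H}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Smooth Optimization with Local Norms and Low-Rank Updates for Sparse Covariance Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

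\begin{abstract}
Lu's smooth optimization approach solves $l_1$-penalized covariance selection, with penalty $\rho$ and constraints $\alpha I\preceq X\preceq\beta I$, to duality gap $\eps$ in $\cO(\rho\beta n/\sqrt\eps)$ iterations of cost $\cO(n^3)$. The factor $\rho\beta$ can be of order $n$. We first extend the underlying convergence theorem so that the norm and the prox-function are chosen locally. For covariance selection this gives a deterministic method with $\cO(n\log n+n/\sqrt\eps)$ iterations of the same cost, for every sample covariance matrix and all $\rho,\alpha,\beta$. We then give a randomized variant that replaces eigenvalue decompositions by low-rank updates. For fixed $\rho,\beta$ and bounded sample variances, it lowers the arithmetic cost from $\cO(n^4/\sqrt\eps)$ to an expected $\tO(n^{3.5}/\sqrt\eps)$. For fixed $\rho$, bounded variances and arbitrary $\beta$, the two methods together lower the worst-case cost from $\cO(n^5/\sqrt\eps)$ to $\tO(n^4+n^{3.5}/\sqrt\eps)$. In all cases the eigenvalue constraints may be active, and a dual certificate is produced.
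\end{abstract}

\section{Introduction}

Nesterov's method \cite{Nes05} minimizes a convex function with $L$-Lipschitz gradient to accuracy $\eps$ in $\cO(\sqrt{LD/\eps})$ iterations, where $D$ is the range of a prox-function of modulus one. Lu \cite[Theorem 2.2]{Lu09} proved the same bound for the duality gap of a class of non-smooth strictly concave maximization problems, by applying the method to their duals. His motivating example is sparse covariance selection \cite{DBE08}:
\begin{equation}\label{cov}
\max\Big\{\log\det X-\ip{\Sigma}{X}-\rho\sum_{i,j}|X_{ij}|:\ \alpha I\preceq X\preceq\beta I\Big\},
\end{equation}
where $\Sigma\succeq0$ is an $n\times n$ sample covariance matrix and $\rho>0$. For this problem he obtained $\sqrt2\rho\beta n/\sqrt\eps$ iterations \cite[Theorem 3.3]{Lu09}, and hence $\cO(\rho\beta n^4/\sqrt\eps)$ arithmetic operations. If no upper bound on the eigenvalues is prescribed, one may take $\beta=n/\rho$, and this order cannot be lowered in general (see Remark \ref{example}). The cost is then $\cO(n^5/\sqrt\eps)$.

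Later work has mostly treated \eqref{cov} without eigenvalue constraints. Scheinberg et al.\ \cite{SMG10} gave an $\cO(1/\eps)$ alternating linearization method. Guillot et al.\ \cite{GRR12} and Dalal and Rajaratnam \cite{DR14} proved linear convergence of proximal gradient methods, at rates that deteriorate with the condition number of the solution. Proximal Newton methods \cite{HSDR13,TKC13} converge quadratically near the solution, but each step is a non-smooth or constrained problem in about $n^2/2$ variables. The Frank--Wolfe method of Zhao and Freund \cite{ZF21}, applied to the dual, has the data-independent leading term $\cO(n^2/\eps)$ in its iteration bound. General-purpose methods depend logarithmically on $1/\eps$ but are expensive in $n$. The interior point estimate in \cite{Lu09} is $\tO(n^7)$, cutting planes \cite{LSW15} give $\tO(n^6)$, and the bounds in \cite{SZ26} for semidefinite programs with $\Theta(n^2)$ constraints are $n^{4.5+o(1)}$ with fast matrix multiplication. To our knowledge, Lu's estimate is still the best first-order bound for \eqref{cov} in its full generality.

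We improve this estimate in two ways. Let $X^*$ be the solution of \eqref{cov} and let $\sigma=\max_i\Sigma_{ii}$. First, we remove the factor $\rho\beta$. Theorem \ref{main-cov} gives a deterministic method that reaches duality gap $\eps$ in
\[
\cO\Big(n\log n+\min\{1,\rho\lambda_{\max}(X^*)\}\,\frac{n}{\sqrt\eps}\Big)
\]
iterations of cost $\cO(n^3)$. It follows from Theorem \ref{main-gen}, which extends Lu's general theorem by allowing a different norm in each region of the dual feasible set. Second, we lower the exponent of $n$. By Corollary \ref{cor}, a randomized variant reaches duality gap $\eps$ in an expected number of operations bounded by either of
\[
\tO\Big((1+\beta(\sigma+\rho))\frac{n^{3.5}}{\sqrt\eps}\Big),
\qquad
\tO\Big(n^4+\Big(1+\frac\sigma\rho\Big)\frac{n^{3.5}}{\sqrt\eps}\Big).
\]
These bounds use classical matrix multiplication. If matrices are multiplied in time $\cO(n^\omega)$, the exponent $3.5$ in the first bound becomes $2+\omega/2$, whereas $n$ iterations of cost $n^\omega$ give the exponent $1+\omega$.

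Several ingredients are known. Accelerated methods can adapt to local Lipschitz constants in a fixed norm \cite{BB12}, or to an unknown diagonal norm that is valid on the whole feasible set \cite{ENV20}. Short steps within a region of stable curvature are basic to self-concordance \cite{NN94}. What we add is a restart test that pays for each change of norm by a fixed decrease of the objective. The outer loop of our variant is an inexact accelerated proximal point method, as in \cite{FGKS15,LMH15}, and the analysis of its inner loop is modelled on dual-free coordinate ascent \cite{SS16}. The updates combine randomized range finding \cite{HMT11} with multilevel debiasing, which was applied to gradient compression in \cite{ZHL25}. Low-rank and sampled updates of a slack matrix also appear in interior point methods; see \cite{SZ26}.

Section \ref{sec-gen} develops the general method. Section \ref{sec-cov} applies it to \eqref{cov} and then presents the randomized variant. Section \ref{sec-end} discusses the limits of the results.

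\subsection{Notation}

The space $\cS^n$ of symmetric $n\times n$ matrices carries the inner product $\ip XY=\tr(XY)$. We write $\|X\|$, $\|X\|_F$ and $\|X\|_p$ for the operator, Frobenius and Schatten $p$-norms, and $|X|_1=\sum_{i,j}|X_{ij}|$. We count operations in exact real arithmetic. As in \cite{Lu09}, a symmetric eigenvalue decomposition costs $\cO(n^3)$. Elementary scalar functions and Gaussian or Bernoulli samples have unit cost. The symbol $\tO$ hides powers of the logarithms of $n$, $1/\eps$ and the displayed bound.

\section{Smooth optimization approach with local norms}\label{sec-gen}

Let $\cX$ and $\cU$ be nonempty compact convex sets in finite-dimensional spaces. Let $\phi:\cX\times\cU\to\mathbb R$ be continuous, strictly concave in its first argument, and convex and differentiable in its second. As in \cite{Lu09}, we study the dual pair
\begin{equation}\label{pair}
\max_{x\in\cX}\Big\{g(x):=\min_{u\in\cU}\phi(x,u)\Big\},\qquad
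\min_{u\in\cU}\Big\{f(u):=\max_{x\in\cX}\phi(x,u)\Big\},
\end{equation}
with common optimal value $f^*$. A pair $(x,u)\in\cX\times\cU$ is \emph{$\eps$-optimal} if $f(u)-g(x)\le\eps$. The maximizer $x(u)$ defining $f(u)$ is unique and continuous in $u$, and $\nabla f(u)=\nabla_u\phi(x(u),u)$. By convexity,
\begin{equation}\label{lin}
\ell_w(u):=f(w)+\ip{\nabla f(w)}{u-w}\le\phi(x(w),u)\le f(u),\qquad u,w\in\cU.
\end{equation}

We do not assume a global Lipschitz constant for $\nabla f$. Instead, fix $\delta>0$ and define
\[
\cN(v)=\big\{y\in\cU:\ f(y)\le f(v)+\delta,\ \ f((v+y)/2)\ge f(v)-\delta\big\}.
\]
For $y\in\cN(v)$, the function $f$ varies by only $\cO(\delta)$ on the segment from $v$ to $y$. Smoothness is required only near such points, in a norm that may depend on $v$.

\begin{assumption}\label{ass}
For each $v\in\cU$ we are given a norm $\|\cdot\|_v$, a number $D_v>0$ and a continuous function $d_v:\cU\to[0,D_v]$, strongly convex with modulus one for $\|\cdot\|_v$, such that
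\begin{equation}\label{descent}
f(u')\le\ell_u(u')+\tfrac12\|u'-u\|_v^2
\end{equation}
whenever $u,u'\in\cU$ both lie within $\|\cdot\|_v$-distance $\sqrt\delta$ of the same point of $\cN(v)$.
\end{assumption}

The algorithm below runs a standard dual averaging form of Nesterov's method. An initial weight $A_0>0$ keeps its steps short, and a test at a midpoint decides when to change the norm.

\medskip
\noindent{\bf Local Smooth Minimization Algorithm:}\\
Let $\eps>0$ and $v_0\in\cU$ be given. Set $v=v_0$.
\begin{itemize}
\item[1)] Set $K=\sqrt{32D_v/\delta}$, and for $i\ge0$ let $A_i=(i+K)^2/4$, $a_i=A_{i+1}-A_i$, $\tau_i=a_i/A_{i+1}$. Set $y_0=v$, $\psi_0=d_v$, $z_0=\argmin_{\cU}\psi_0$ and $k=0$.
\item[2)] Compute
\begin{gather*}
u_k=(1-\tau_k)y_k+\tau_kz_k,\qquad \psi_{k+1}=\psi_k+a_k\ell_{u_k},\qquad z_{k+1}=\argmin_{\cU}\psi_{k+1},\\
y_{k+1}=(1-\tau_k)y_k+\tau_kz_{k+1},\qquad x_{k+1}=\frac{\sum_{i=0}^ka_ix(u_i)}{A_{k+1}-A_0},
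\end{gather*}
and set $k\leftarrow k+1$.
\item[3)] If $f(y_k)-g(x_k)\le\eps$, return $(x_k,y_k)$.
\item[4)] If $f((v+y_k)/2)<f(v)-\delta$, set $v\leftarrow(v+y_k)/2$ and go to step 1). Otherwise go to step 2).
\end{itemize}
{\bf end}
\medskip

An \emph{iteration} is one execution of step 2). The iterations that share the same $v$ form an \emph{epoch} with \emph{center} $v$.

\begin{lemma}\label{epoch}
Suppose that the epoch with center $v$ continues beyond its $k$th iteration, $k\ge1$. Then $y_i\in\cN(v)$ and $\|u_i-y_i\|_v\le\sqrt\delta$ for $0\le i\le k$, and
\begin{equation}\label{gap}
\max\{\eps,\ f(v)-f^*-2\delta\}\le f(y_k)-g(x_k)\le\min\Big\{\frac{68D_v}{k^2},\ \frac{7\sqrt{\delta D_v}}{k}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Strong convexity of $d_v$ bounds the diameter of $\cU$ by $\sqrt{8D_v}$. Since $a_i^2\le A_{i+1}$, we have $\tau_i^2\le1/A_{i+1}\le1/A_0=\delta/(8D_v)$. Hence $u_i$ and $y_{i+1}$ lie within distance $\sqrt\delta$ of $y_i$.

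We show by induction on $i\le k$ that $y_i\in\cN(v)$ and
\begin{equation}\label{inv}
A_if(y_i)\le A_0f(v)+\min_{\cU}\psi_i.
\end{equation}
Both claims hold for $i=0$. If they hold for some $i<k$, then strong convexity of $\psi_i$, \eqref{lin} and \eqref{descent} give
\begin{align*}
A_0f(v)+\psi_{i+1}(z_{i+1})
&\ge A_i\ell_{u_i}(y_i)+a_i\ell_{u_i}(z_{i+1})+\tfrac12\|z_{i+1}-z_i\|_v^2\\
&\ge A_{i+1}\big[\ell_{u_i}(y_{i+1})+\tfrac12\|y_{i+1}-u_i\|_v^2\big]\ \ge\ A_{i+1}f(y_{i+1}).
\end{align*}
This is \eqref{inv} for $i+1$. As $\psi_{i+1}(v)\le D_v+(A_{i+1}-A_0)f(v)$, it yields $f(y_{i+1})\le f(v)+\delta/8$. The epoch did not end at step 4), so $y_{i+1}\in\cN(v)$.

By convexity, $f(y_k)\ge2f((v+y_k)/2)-f(v)\ge f(v)-2\delta$. Together with step 3) and $g(x_k)\le f^*$, this gives the left side of \eqref{gap}. By \eqref{lin} and concavity of $\phi(\cdot,u)$, we have $\min\psi_k\le D_v+(A_k-A_0)g(x_k)$. So \eqref{inv} implies
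\[
(A_k-A_0)\big(f(y_k)-g(x_k)\big)\le A_0\big(f(v)-f(y_k)\big)+D_v\le17D_v.
\]
Since $A_k-A_0=k(k+2K)/4$, the right side of \eqref{gap} follows.
\end{proof}

We can now bound the number of iterations. Call an epoch \emph{final} if its center satisfies $f(v)-f^*<3\delta$.

\begin{theorem}\label{main-gen}
Let Assumption \ref{ass} hold, and put $\Delta=f(v_0)-f^*$ and $D_*=\sup\{D_v:f(v)-f^*<3\delta\}$. The Local Smooth Minimization Algorithm returns an $\eps$-optimal pair for \eqref{pair} after at most $1+\Delta/\delta$ epochs. For any $\bar D>0$, the epochs that are final or satisfy $D_v\le\bar D$ contain in total at most
\begin{equation}\label{count}
1+\frac\Delta\delta+7\sqrt{\frac{\bar D}\delta}\Big(1+\log\Big(1+\frac\Delta\delta\Big)\Big)+25\sqrt{\frac{D_*}\eps}
\end{equation}
iterations. In particular, \eqref{count} bounds the total number of iterations if $D_v\le\bar D$ whenever $f(v)\le f(v_0)$.
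\end{theorem}

\begin{proof}
Each epoch is finite by \eqref{gap}, and each change of center decreases $f(v)$ by more than $\delta$. So there are at most $1+\Delta/\delta$ epochs, and at most three are final. By \eqref{gap}, a final epoch has at most $1+\sqrt{68D_*/\eps}$ iterations. Number the other epochs $j=1,2,\dots$ in reverse order. The $j$th has $f(v)-f^*-2\delta\ge j\delta$, and hence at most $1+7\sqrt{D_v/\delta}/j$ iterations. Summing these bounds gives \eqref{count}.
\end{proof}

\begin{remark}
Suppose that $\nabla f$ is $L$-Lipschitz for a fixed norm, with a prox-function $d$ of modulus one and range $[0,D]$. Take $\|\cdot\|_v=\sqrt L\|\cdot\|$, $d_v=Ld$ and any $\delta\ge\max\{\Delta,LD\}$. Then \eqref{count} is $\cO(1+\sqrt{LD/\eps})$, the complexity in \cite[Theorem 2.2]{Lu09}. In general, the term of \eqref{count} that depends on $\eps$ involves only the norms at nearly optimal points, and no single norm has to be valid throughout $\cU$.
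\end{remark}

\section{Sparse covariance selection}\label{sec-cov}

Subsection \ref{sub-bounds} collects bounds for problem \eqref{cov}, and Subsection \ref{sub-det} applies Theorem \ref{main-gen} to it. Subsection \ref{sub-lr} gives a low-rank method for proximal subproblems, from which Subsection \ref{sub-var} builds the randomized variant.

\subsection{Saddle point formulation and basic bounds}\label{sub-bounds}

Let $n\ge2$, $0<\eps\le1$ and $0<\alpha<\beta<\infty$. This includes the problem without eigenvalue constraints, whose solution satisfies them with $\alpha=1/(\|\Sigma\|+n\rho)$ and $\beta=n/\rho$ \cite[Proposition 3.1]{Lu09}. Problem \eqref{cov} has the form \eqref{pair} with
\begin{gather*}
\cX=\{X\in\cS^n:\alpha I\preceq X\preceq\beta I\},\qquad\cU=\{U\in\cS^n:|U_{ij}|\le1\ \forall i,j\},\\
\phi(X,U)=\log\det X-\ip{\Sigma+\rho U}X.
\end{gather*}
One eigenvalue decomposition of $\Sigma+\rho U$ gives the maximizer $X(U)$, the value $f(U)$, and $\nabla f(U)=-\rho X(U)$ \cite[Section 3.3]{Lu09}. From now on, $\delta=1/200$.

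For $X,X'\succ0$, let $t_1,\dots,t_n$ be the logarithms of the eigenvalues of $X^{-1}X'$, and put
\[
B(X',X)=\tr(X^{-1}X')-\log\det(X^{-1}X')-n=\sum_i(e^{t_i}-1-t_i).
\]
This is the Bregman divergence of $-\log\det$. The Riemannian distance $\dist(X,X')=(\sum_it_i^2)^{1/2}$ is a metric \cite[Chapter 6]{Bh07}. First-order optimality of $X(U)$ gives
\begin{equation}\label{opt}
\phi(X(U),U)-\phi(X,U)\ge B(X,X(U)),\qquad X\in\cX.
\end{equation}
The same inequality holds for the maximizer over any closed convex subset of $\cX$, with $X$ in that subset.

Both $\lambda_{\max}(X)I$ and the diagonal matrix with entries $\sum_j|X_{ij}|$ dominate $X$. Let $P(X)$ be the one with the smaller trace. Thus
\[
X\preceq P(X),\qquad r(X):=\tr P(X)=\min\{|X|_1,\ n\lambda_{\max}(X)\}.
\]

\begin{lemma}\label{metric}
Let $X,X'\succ0$, $E=X'-X$ and $t=\dist(X,X')$.
\begin{itemize}
\item[1)] If $B(X',X)\le1/3$, then $t^2\le3B(X',X)$.
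\item[2)] $t^2\le B(X',X)+B(X,X')=\tr(X^{-1}EX'^{-1}E)$.
\item[3)] $X'\preceq e^tX$ and $|E|_1\le(e^t-1)|X|_1$. Hence $r(X')\le e^tr(X)$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement 1) follows from $e^x-1-x\ge x^2/3$ for $|x|\le1$ and $e^x-1-x>1/3$ for $|x|\ge1$. Statement 2) follows from $e^x+e^{-x}-2\ge x^2$ and $X^{-1}-X'^{-1}=X^{-1}EX'^{-1}$. The first claim of 3) holds because $t_i\le t$. For the second, let $P=P(X)$. The Cauchy--Schwarz inequality and $X\preceq P$ give
\[
|E|_1\le(\tr P)\,\|P^{-1/2}EP^{-1/2}\|_F\le|X|_1\Big(\sum_i(e^{t_i}-1)^2\Big)^{1/2}\le(e^t-1)|X|_1.\qedhere
\]
\end{proof}

Since $\phi(X^*,V)\ge f^*$, inequality \eqref{opt} gives $B(X^*,X(V))\le f(V)-f^*$. As $3\sqrt\delta<\log2$, Lemma \ref{metric} shows that
\begin{equation}\label{near}
f(V)-f^*\le3\delta\quad\Longrightarrow\quad X^*\preceq2X(V)\ \text{ and }\ r(X(V))\le2r(X^*).
\end{equation}

\begin{proposition}\label{bounds}
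If $\rho\alpha\ge1$, then $(\alpha I,I)$ is an optimal pair. If $\rho\alpha<1$, then
\[
f(I)-f^*\le n\log n,\qquad\text{and}\qquad\rho|X|_1\le3n+2(f^*-g(X))\quad\forall X\in\cX.
\]
\end{proposition}

\begin{proof}
If $\rho\alpha\ge1$, the gradient of $\phi(\cdot,I)$ at $\alpha I$ is negative semidefinite. So $f(I)=\phi(\alpha I,I)=g(\alpha I)$.

Let $\rho\alpha<1$. For $X\in\cX$ and $t\in(0,1]$, put $Z=X-\alpha I\succeq0$ and $X_t=\alpha I+tZ\in\cX$. Then $tX\preceq X_t\preceq X$ and $|X_t|_1=n\alpha+t|Z|_1$. Therefore
\[
f^*\ge g(X_t)\ge\log\det X+n\log t-\ip\Sigma X-\rho(n\alpha+t|Z|_1).
\]
For $X=X(I)$ and $t=1/n$, the inequality $|Z|_1\le n\tr Z$ gives the first claim. For $t=1/2$ we get $f^*-g(X)\ge\rho(|X|_1-n\alpha)/2-n\log2$, which implies the second.
\end{proof}

We may therefore assume that $\rho\alpha<1$. In particular, $\rho\,r(X^*)\le3n$.

\subsection{Local smooth minimization for covariance selection}\label{sub-det}

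The analysis in \cite{Lu09} rests on the bound $X(U)\preceq\beta I$, whose right side can have trace $n^2/\rho$. Near the solution, $P(X(U))$ has trace $\cO(n/\rho)$. This suggests the choice
\begin{equation}\label{norms}
\|H\|_V=2\rho\|P^{1/2}HP^{1/2}\|_F,\qquad d_V(U)=\tfrac12\|U-V\|_V^2,\qquad D_V=8\rho^2r(X(V))^2,
\end{equation}
where $P=P(X(V))$. Since $|U_{ij}-V_{ij}|\le2$, we have $d_V\le D_V$ on $\cU$. Since $P$ is diagonal, $\psi_k$ is minimized over $\cU$ by entrywise clipping. Each iteration thus costs $\cO(n^3)$.

\begin{lemma}\label{local}
The choice \eqref{norms} satisfies Assumption \ref{ass}. Moreover, if $Y\in\cN(V)$, $U\in\cU$ and $\|U-Y\|_V\le\sqrt\delta$, then $\dist(X(U),X(V))\le0.38$.
\end{lemma}

\begin{proof}
Let $\bar V=(V+Y)/2$. Since $\phi(X(\bar V),\cdot)$ is affine, \eqref{opt} gives
\[
B(X(\bar V),X(V))+B(X(\bar V),X(Y))\le f(V)+f(Y)-2f(\bar V)\le3\delta.
\]
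By Lemma \ref{metric} and the triangle inequality, $\dist(X(Y),X(V))\le\sqrt{18\delta}=0.3$.

Next take any $U_1,U_2\in\cU$ such that $X_i=X(U_i)\preceq2P$ for $i=1,2$. Put $E=X_2-X_1$ and $S=\rho\ip E{U_1-U_2}$. Adding two instances of \eqref{opt} gives
\[
S\ge\tr(X_1^{-1}EX_2^{-1}E)\ge\tfrac14\|P^{-1/2}EP^{-1/2}\|_F^2.
\]
The Cauchy--Schwarz inequality then gives $S\le\sqrt S\,\|U_1-U_2\|_V$. With Lemma \ref{metric}, we obtain
\begin{equation}\label{mono}
\dist(X_1,X_2)^2\le S=\ip{\nabla f(U_2)-\nabla f(U_1)}{U_2-U_1}\le\|U_2-U_1\|_V^2.
\end{equation}

Let $U'$ move along the segment from $Y$ to $U$. The continuous function $\dist(X(U'),X(V))$ starts at a value at most $0.3$. Whenever it is at most $\log2$, we have $X(U')\preceq2P$, and \eqref{mono} bounds it by $0.3+\sqrt\delta<0.38$. So it never exceeds $0.38$. Consequently \eqref{mono} holds on the whole convex set $\{U\in\cU:\|U-Y\|_V\le\sqrt\delta\}$, and integration along segments gives \eqref{descent}.
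\end{proof}

\begin{theorem}\label{main-cov}
With the choice \eqref{norms} and the initial center $I$, the Local Smooth Minimization Algorithm finds an $\eps$-optimal pair for problem \eqref{cov} and its dual in at most
\[
\cO(n\log n)+\frac{142\,\rho\,r(X^*)}{\sqrt\eps}
\]
iterations, where the implied constant is absolute and $\rho\,r(X^*)\le n\min\{3,\rho\lambda_{\max}(X^*)\}$. Its arithmetic cost is $\cO(n^4\log n+n^4/\sqrt\eps)$, uniformly in $\Sigma,\rho,\alpha,\beta$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{main-gen} with $\bar D=8(12n)^2$. Proposition \ref{bounds} gives $\Delta\le n\log n$, and \eqref{near} gives $D_*\le32\rho^2r(X^*)^2$. So \eqref{count} has the stated form, and there are $\cO(n\log n)$ epochs. It remains to show that an epoch with $\varrho:=\rho\,r(X(V))>12n$ has bounded length.

Suppose that such an epoch continues beyond its $k$th iteration. By Lemmas \ref{epoch} and \ref{local}, the primal iterate $X_k$ is an average of matrices at distance at most $0.38$ from $X(V)$. As $e^{0.38}-1<1/2$, Lemma \ref{metric} gives $|X_k-X(V)|_1\le|X(V)|_1/2$. Hence $\rho|X_k|_1\ge\varrho/2$. Proposition \ref{bounds} and \eqref{gap} now give
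\[
\frac\varrho8\le\frac{\varrho/2-3n}2\le f^*-g(X_k)\le\frac{7\sqrt{8\delta}\,\varrho}k=\frac{1.4\,\varrho}k.
\]
Thus $k\le11$, and the epoch has at most $12$ iterations.
\end{proof}

\begin{remark}\label{example}
The gain cannot be obtained by sharpening $\beta$, even for bounded data. Let $\mathbf 1\in\mathbb R^{n-1}$ be the all-ones vector, $\rho=1$, $w=(2,-\mathbf 1^T)^T$ and $\Sigma=2ww^T$. The matrices
\[
X=\begin{pmatrix}(n+1)/18&\mathbf 1^T/6\\ \mathbf 1/6&I/2\end{pmatrix}\succ0,\qquad
U=\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&2I-\mathbf 1\mathbf 1^T\end{pmatrix}\in\cU
\]
satisfy $X^{-1}=\Sigma+U$ and $\ip UX=|X|_1$. So $X$ solves the problem without eigenvalue constraints, and $\lambda_{\max}(X)\ge(n+1)/18$. The iteration bound of \cite{Lu09} is then of order $n^2/\sqrt\eps$ even for the ideal choice $\beta=\lambda_{\max}(X)$.
\end{remark}

\subsection{Low-rank method for proximal subproblems}\label{sub-lr}

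We now turn to the cost of the linear algebra. Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $\cO(n^\omega)$ operations. Inversion, pseudo-inversion and testing positive definiteness then have the same cost. Multiplying an $n\times n$ by an $n\times m$ matrix, with $m=\cO(n)$, costs $\cO(n^2m^{\omega-2})$. Constants below may depend on $\omega$. Put
\[
p=\frac2{\omega-2},\qquad\nu=n^{\omega-2}=n^{2/p},\qquad q=\lceil\log_2n\rceil.
\]
For classical multiplication, $\omega=3$, $p=2$ and $\nu=n$.

We use two results of Halko, Martinsson and Tropp \cite[Theorem 10.5 and Proposition 8.6]{HMT11}. Let $A\in\cS^n$ have singular values $\varsigma_1(A)\ge\varsigma_2(A)\ge\cdots$. Let $k\ge2$ with $2k+1\le n$, and let $\Pi$ be the orthogonal projector onto the range of $A\Omega$, where $\Omega$ is $n\times(2k+1)$ standard Gaussian. Then
\[
\E\|(I-\Pi)A\|_F\le\Big(2\sum_{j>k}\varsigma_j(A)^2\Big)^{1/2}.
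\]
Also, $\|(I-\Pi)H\|^{2q+1}\le\|(I-\Pi)H^{2q+1}\|$ for every $H\in\cS^n$ and every orthogonal projector $\Pi$.

\begin{lemma}\label{sketch}
Given $H\in\cS^n$, one can generate at expected cost $\cO(q^2n^2)$ a random $\hH\in\cS^n$, as the product of an $n\times m$ and an $m\times n$ matrix with random $m=\cO(n)$, such that
\[
\E\hH=H,\qquad\E\|\hH\|^2\le12q^2\|H\|_p^2,\qquad\E\,m^{\omega-2}=\cO(q).
\]
\end{lemma}

\begin{proof}
Let $\pi_i=2^{-2i/p}=2^{-i(\omega-2)}$ and $H_0=0$. For $1\le i\le q$ put $k=2^i$. If $2k+1>n$, let $H_i=H$; in particular $H_q=H$. Otherwise let $H_i=\Pi H$, with $\Pi$ as above for $A=H^{2q+1}$. In the latter case, the two quoted results and Jensen's inequality give
\[
\E\|H-H_i\|^2\le(2n)^{1/(2q+1)}\varsigma_{k+1}(H)^2\le2\pi_i\|H\|_p^2.
\]
The outer inequality is trivial in the other cases, so it holds for $0\le i\le q$. Each $H_i$ is obtained in factored form, with inner dimension $\cO(2^i)$, at cost $\cO(qn^2/\pi_i)$, by applying $H$ repeatedly to $\Omega$.

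Draw independent $\zeta_i\in\{0,1\}$ with $\E\zeta_i=\pi_i$, and let $\hH$ be the symmetric part of
\[
\sum_{i=1}^q\frac{\zeta_i}{\pi_i}(H_i-H_{i-1}).
\]
The expectation telescopes to $H$. As $\pi_{i-1}\le2\pi_i$,
\[
\E\|\hH\|^2\le q\sum_{i=1}^q\frac{\E\|H_i-H_{i-1}\|^2}{\pi_i}\le q\sum_{i=1}^q\frac{4\pi_i+4\pi_{i-1}}{\pi_i}\|H\|_p^2\le12q^2\|H\|_p^2.
\]
Only the terms with $\zeta_i=1$ are computed, which gives the expected cost. Finally $m=\cO(\sum_i\zeta_i2^i)$, so $m^{\omega-2}=\cO(\sum_i\zeta_i/\pi_i)$.
\end{proof}

The second moment in Lemma \ref{sketch} is measured in the operator norm. The estimator therefore suits functions that are smooth in that norm. Let $\Phi$ be convex and twice continuously differentiable on an open convex subset of $\cS^n$, tend to $+\infty$ at its boundary, and equal $+\infty$ outside. Let $h:\cS^n\to\mathbb R$ be convex, $\lambda>0$ and $Z\in\cS^n$. Denote by $\hY$ the minimizer of
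\[
\Theta(Y)=\Phi(Y)+h(Y)+\frac\lambda2\|Y-Z\|_F^2,
\]
and define
\begin{align*}
\cB(Y)&=\Phi(Y)-\Phi(\hY)-\ip{\nabla\Phi(\hY)}{Y-\hY},\\
R(W)&=\argmin_Y\Big\{\ip{\nabla\Phi(W)}Y+h(Y)+\frac\lambda2\|Y-Z\|_F^2\Big\}.
\end{align*}

\medskip
\noindent{\bf Low-Rank Procedure:}\\
Let $W_0$ and $\Gamma,\eta>0$ be given. Set
\[
\tau=\frac1{48pq^2\nu},\qquad M=\Big\lceil\frac2\tau\log\Big(2\nu^3+\frac{8\nu^4\lambda\Gamma}{\eta^2}\Big)\Big\rceil.
\]
\begin{itemize}
\item[1)] For $i=0,\dots,M-1$, apply Lemma \ref{sketch} to $H=R(W_i)-W_i$ and set $W_{i+1}=W_i+\tau\hH$.
\item[2)] Set $W=W_M$ and $Y^+=R(W)$. Declare success if $\Phi(Y^+)<\infty$ and $\|\nabla\Phi(Y^+)-\nabla\Phi(W)\|_F\le\eta$.
\end{itemize}
{\bf end}

\begin{lemma}\label{inner}
Suppose that $\Theta(W_0)-\Theta(\hY)\le\Gamma/5$, and that $\nabla^2\Phi(Y)[H,H]\le\nu\lambda\|H\|^2$ for all $H\in\cS^n$ whenever $\cB(Y)\le\Gamma$. Then with probability at least $3/5$, all $W_i$ lie in the domain of $\Phi$ and the procedure succeeds.
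\end{lemma}

\begin{proof}
If $\cB(W)<\Gamma$, then for every $H\in\cS^n$,
\begin{equation}\label{trunc}
\min\{\cB(W+H),\Gamma\}\le\cB(W)+\ip{\nabla\cB(W)}H+\frac{\nu\lambda}2\|H\|^2.
\end{equation}
Indeed, this is Taylor's bound if $\cB<\Gamma$ on the whole segment. Otherwise $\cB(W+tH)$ first equals $\Gamma$ at some $t\le1$. The Taylor bound is a convex quadratic in the step length that is below $\Gamma$ at $0$ and at least $\Gamma$ at $t$. So it is at least $\Gamma$ at $1$.

Since $R(\hY)=\hY$, the optimality conditions defining $R$ give
\begin{equation}\label{strong}
\ip{\nabla\cB(W)}{R(W)-\hY}\le-\lambda\|R(W)-\hY\|_F^2.
\end{equation}
Suppose that $\cB(W_i)<\Gamma$, and condition on $W_i$. Put $a=\|W_i-\hY\|_p$ and $\bar a=\|R(W_i)-\hY\|_F$. As $p\ge2$, Lemma \ref{sketch} gives $\E\|\hH\|^2\le24q^2(a^2+\bar a^2)$. By convexity, $\ip{\nabla\cB(W_i)}{\hY-W_i}\le-\cB(W_i)$. So \eqref{trunc} and \eqref{strong} yield
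\[
\E\min\{\cB(W_{i+1}),\Gamma\}\le(1-\tau)\cB(W_i)-\tau\lambda\bar a^2+12q^2\tau^2\nu\lambda(a^2+\bar a^2).
\]
For $p\ge2$, the function $N=\|\cdot\|_p^2$ satisfies $N(A+A')\le N(A)+\ip{\nabla N(A)}{A'}+(p-1)N(A')$; this is the uniform smoothness theorem of \cite{BCL94}. Using also the convexity of $N$ and $\|\hH\|_p^2\le\nu\|\hH\|^2$, we get
\[
\E\|W_{i+1}-\hY\|_p^2\le(1-\tau)a^2+\tau\bar a^2+24(p-1)q^2\tau^2\nu(a^2+\bar a^2).
\]
Let $\Psi_i=\min\{\cB(W_i),\Gamma\}+\frac\lambda2\|W_i-\hY\|_p^2$. Since $12pq^2\tau\nu=1/4$, the last two displays give $\E\Psi_{i+1}\le(1-\tau/2)\Psi_i$ under our conditioning. Optimality of $\hY$ gives $\Psi_0\le\Theta(W_0)-\Theta(\hY)\le\Gamma/5$.

Let $J$ be the first index with $\cB(W_J)\ge\Gamma$, and let $\kappa=(1-\tau/2)^M$. Then
\[
\E\Psi_{\min\{J,M\}}\le\Gamma/5,\qquad\E[\Psi_M\mathbf 1_{J>M}]\le\kappa\Gamma/5.
\]
By Markov's inequality, with probability at least $3/5$ we have $J>M$ and $a^2\le2\kappa\Gamma/\lambda$, where now $a=\|W_M-\hY\|_p$. Assume this event.

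On the convex set $\{\cB\le\Gamma\}$, the Hessian bound and the Cauchy--Schwarz inequality give $\|\nabla\Phi(Y)-\nabla\Phi(Y')\|_F\le\nu\lambda\|Y-Y'\|$. With \eqref{strong}, this shows $\|Y^+-\hY\|_F\le\nu a$. Then \eqref{trunc} at $\hY$ gives $\min\{\cB(Y^+),\Gamma\}\le\nu^3\kappa\Gamma<\Gamma$, so $\cB(Y^+)<\Gamma$. Finally,
\[
\|\nabla\Phi(Y^+)-\nabla\Phi(W_M)\|_F^2\le(2\nu^2\lambda a)^2\le8\nu^4\lambda\kappa\Gamma\le\eta^2.\qedhere
\]
\end{proof}

\subsection{Variant with low-rank updates}\label{sub-var}

The variant works on the primal problem. It keeps the $l_1$ term exact, and smooths the eigenvalue constraints by a barrier whose gradient is a rational function. Suppose that we are given a diagonal matrix $P$ with
\begin{equation}\label{P}
X^*\preceq P\preceq2\beta I,
\end{equation}
for example $P=\beta I$. Put
\[
T=\ip{\Sigma+\rho I}P+17n,\qquad c=\frac{\beta-\alpha}{4\beta},\qquad\mu=\frac19.
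\]
We change variables by $X=P^{1/2}YP^{1/2}$ and define
\begin{gather*}
h(Y)=\ip\Sigma X+\rho|X|_1,\qquad F(Y)=h(Y)-\log\det Y=\log\det P-g(X),\\
S_1(Y)=Y-\alpha P^{-1},\qquad S_2(Y)=\beta P^{-1}-Y,\qquad S_3(Y)=3I-Y.
\end{gather*}
The set $\cY=\{Y:S_j(Y)\succeq0,\ j=1,2,3\}$ contains the image $Y^*$ of $X^*$. So $Y^*$ minimizes $F$ on $\cY$; let $F^*=F(Y^*)$. On $\cY$, the function $-\log\det$ is $\mu$-strongly convex for the Frobenius norm. By \eqref{P}, the point $Y_c=\alpha P^{-1}+cI$ satisfies $S_j(Y_c)\succeq cI$ for all $j$.

For $0<\gamma\le cT$, let $s=\gamma/T$, and define on the interior of $\cY$
\[
b(Y)=\frac\gamma{3n}\sum_{j=1}^3s^q\tr\big(S_j(Y)^{-q}\big),\qquad\Phi=b-\log\det,\qquad F_\gamma=F+b=\Phi+h.
\]
Note that $F_\gamma$ increases with $\gamma$.

\begin{lemma}\label{barrier}
The following statements hold for $0<\gamma\le cT$.
\begin{itemize}
\item[1)] $\min F_\gamma\le F^*+2\gamma$. If $\gamma=cT$, then $F_\gamma(Y_c)\le F^*+2\gamma$.
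\item[2)] $\ip{\nabla b(Y)}{Y'-Y}\le q\,b(Y)$ for all $Y\in\operatorname{int}\cY$ and $Y'\in\cY$.
\item[3)] There is an absolute constant $C\ge1$ with the following property. Let $F_\gamma(\hY)\le F^*+20\gamma$, and let $\cB$ be the Bregman divergence of $\Phi$ at $\hY$. If $\cB(Y)\le100\gamma$, then
\[
\nabla^2\Phi(Y)[H,H]\le\frac{Cq^3T^2}\gamma\|H\|^2\qquad\forall H\in\cS^n.
\]
\end{itemize}
\end{lemma}

\begin{proof}
1) On $\cY$ we have $h\ge\alpha\tr(\Sigma+\rho I)$. Hence
\begin{equation}\label{hc}
h(Y_c)-h(Y)\le c\ip{\Sigma+\rho I}P,\qquad Y\in\cY.
\end{equation}
If $\alpha\ge\beta/2$, then $\log\det Y^*-\log\det Y_c\le n\log(\beta/\alpha)\le8cn$. Otherwise $c>1/8$, and $Y^*\preceq I$ bounds this difference by $n\log8\le17cn$. In both cases $F(Y_c)\le F^*+cT$. The point $Y^*+(s/c)(Y_c-Y^*)$ therefore has $F\le F^*+\gamma$. It also has $S_j\succeq sI$ for all $j$, and so $b\le\gamma$. For $\gamma=cT$ this point is $Y_c$.

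2) Let $\Lambda_j=\frac{q\gamma s^q}{3n}S_j(Y)^{-q-1}\succ0$. Then
\[
\ip{\nabla b(Y)}{Y'-Y}=\sum_j\ip{\Lambda_j}{S_j(Y)-S_j(Y')}\le\sum_j\ip{\Lambda_j}{S_j(Y)}=q\,b(Y).
\]

3) We have $b(\hY)\le20\gamma$. The Bregman divergences of $b$ and of $-\log\det$ are each at most $\cB(Y)$. So 2) gives $b(Y)\le100\gamma+(q+1)b(\hY)\le140q\gamma$. It follows that
\begin{equation}\label{slack}
s\|S_j(Y)^{-1}\|\le(420nq)^{1/q}=\cO(1).
\end{equation}
By H\"older's inequality, the second derivative of $\tr(S^{-q})$ in the direction $H$ satisfies
\[
q\sum_{i=1}^{q+1}\tr\big(S^{-i}HS^{i-q-2}H\big)\le q(q+1)\tr(S^{-q-2})\|H\|^2.
\]
Thus $\nabla^2b(Y)[H,H]=\cO(q^2b(Y)/s^2)\|H\|^2=\cO(q^3\gamma/s^2)\|H\|^2$.

For the log-determinant, put $G(Y)=\log\det(Y+sI/2)-\log\det Y$. Since $Y\succeq S_1(Y)$, \eqref{slack} gives $s\|Y^{-1}\|=\cO(1)$, and hence $s\tr(Y^{-1})=\cO(G(Y))$. This also applies to $Y=\hY$.

Consider $Y'=\hY+\frac s{2c}(Y_c-\hY)\in\cY$. From $\hY\preceq\beta P^{-1}$ we get $S_1(\hY)\preceq4c\hY$, so $Y'\succeq(1-2s)(\hY+sI/2)$. As $s\le c<1/4$, we have $-n\log(1-2s)\le4ns\le\gamma$. By \eqref{hc}, $h(Y')\le h(\hY)+\gamma/2$. Therefore
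\[
F^*\le F(Y')\le F(\hY)-G(\hY)+2\gamma.
\]
So $G(\hY)\le22\gamma$, and $s\tr(\hY^{-1})=\cO(\gamma)$. Linearizing $\log\det$ at $\hY$ now gives
\[
G(Y)\le B(Y,\hY)+\tfrac s2\tr(\hY^{-1})=\cO(\gamma).
\]
Hence $\tr(Y^{-1}HY^{-1}H)\le\|Y^{-1}\|\tr(Y^{-1})\|H\|^2=\cO(\gamma/s^2)\|H\|^2$. The claim follows from $\gamma/s^2=T^2/\gamma$.
\end{proof}

\medskip
\noindent{\bf Low-Rank Algorithm for Covariance Selection:}\\
Let $\eps$ and $P$ be given. Set $\bar\gamma=\min\{\eps,\delta\}/(4q)$. If $cT\le\bar\gamma$, return $(\alpha I,I)$. Otherwise set $\gamma=cT$ and $Y=Y_c$.
\begin{itemize}
\item[1)] Set $\lambda=Cq^3T^2/(\nu\gamma)$, $\theta=\sqrt{\mu/(4\lambda)}$, $\eta=\sqrt\gamma/6$, $\Gamma=100\gamma$ and $Q=Y$.
\item[2)] Set $Z=(Y+\theta Q)/(1+\theta)$. Make independent runs of the Low-Rank Procedure from $W_0=Y$ until one succeeds, with output $W$ and $Y^+$.
\item[3)] Set $\xi=\nabla\Phi(Y^+)-\nabla\Phi(W)-\lambda(Y^+-Z)$. Update $Y\leftarrow Y^+$ and $Q\leftarrow(1-\theta)Q+\theta(Y^+-\xi/\mu)$. If $\|\xi\|_F>2\eta$, go to step 2).
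\item[4)] If $\gamma>\bar\gamma$, set $\gamma\leftarrow\gamma/2$ and go to step 1). Otherwise return $X=P^{1/2}YP^{1/2}$ and the matrix $U$ defined by $P^{1/2}(\Sigma+\rho U)P^{1/2}=\xi-\nabla\Phi(Y)$.
\end{itemize}
{\bf end}
\medskip

Within a run we do not test whether $W_i\in\cY$. We evaluate $\nabla\Phi$ by the formula
\begin{equation}\label{grad}
\nabla\Phi(W)=-W^{-1}-\frac{q\gamma s^q}{3n}\Big(S_1(W)^{-q-1}-S_2(W)^{-q-1}-S_3(W)^{-q-1}\Big),
\end{equation}
and abandon the run if an inverse does not exist.

\begin{theorem}\label{main-lr}
If $P$ satisfies \eqref{P}, the Low-Rank Algorithm terminates with probability one, and its output is always an $\eps$-optimal pair for problem \eqref{cov} and its dual. The expected number of arithmetic operations is
\[
\tO\Big(\frac{n^{1+\omega/2}\big(\ip{\Sigma+\rho I}P+n\big)}{\sqrt\eps}\Big).
\]
\end{theorem}

\begin{proof}
If $cT\le\bar\gamma$, then $\alpha\ge\beta/2$ and $f(I)-g(\alpha I)\le n\log(\beta/\alpha)\le8cn\le\eps$. So assume $cT>\bar\gamma$. After any successful run, the definition of $R$ gives
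\begin{equation}\label{xi}
\xi-\nabla\Phi(Y^+)\in\partial h(Y^+),\qquad\xi\in\partial F_\gamma(Y^+),\qquad\|\xi+\lambda(Y^+-Z)\|_F\le\eta.
\end{equation}

\emph{One value of $\gamma$.} Suppose that $F_\gamma(Y)\le F^*+6\gamma$ at step 1). This is true initially by Lemma \ref{barrier}. Let $Y_\gamma$ minimize $F_\gamma$, and put
\[
{\cal E}=F_\gamma(Y)-F_\gamma(Y_\gamma)+\frac\mu2\|Q-Y_\gamma\|_F^2.
\]
By strong convexity, ${\cal E}\le12\gamma$ at step 1). At step 2),
\[
\frac\lambda2\|Y-Z\|_F^2\le\frac\mu8\|Y-Q\|_F^2\le\frac{\cal E}2.
\]
So as long as ${\cal E}\le12\gamma$,
\[
F^*\le F_\gamma(\hY)\le\Theta(\hY)\le\Theta(Y)\le F_\gamma(Y_\gamma)+\tfrac32{\cal E}\le F^*+20\gamma.
\]
By Lemmas \ref{barrier} and \ref{inner}, each run then succeeds with probability at least $3/5$.

Let $Y,Q,{\cal E}$ denote the values before step 3), and $Q^+,{\cal E}^+$ those after it. Expanding the square and using its convexity,
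\begin{align*}
\frac\mu2\|Q^+-Y_\gamma\|_F^2\le{}&\frac{\mu(1-\theta)}2\|Q-Y_\gamma\|_F^2+\frac{\mu\theta}2\|Y^+-Y_\gamma\|_F^2\\
&-\theta\ip\xi{Y^+-Y_\gamma}+\theta(1-\theta)\ip\xi{Y^+-Q}+\frac{\theta^2}{2\mu}\|\xi\|_F^2.
\end{align*}
By \eqref{xi} and strong convexity,
\begin{gather*}
\ip\xi{Y^+-Y_\gamma}\ge F_\gamma(Y^+)-F_\gamma(Y_\gamma)+\frac\mu2\|Y^+-Y_\gamma\|_F^2,\\
F_\gamma(Y^+)\le F_\gamma(Y)+\ip\xi{Y^+-Y}.
\end{gather*}
These three inequalities combine to give
\[
{\cal E}^+\le(1-\theta){\cal E}+(1-\theta^2)\ip\xi{Y^+-Z}+\frac{\|\xi\|_F^2}{8\lambda}.
\]
Here $\lambda\ge T/(cn)\ge1$, so $\theta\le1/6$. If $\|\xi\|_F>2\eta$, then \eqref{xi} gives $\ip\xi{Y^+-Z}\le-\|\xi\|_F^2/(2\lambda)$, and therefore
\[
0\le{\cal E}^+\le(1-\theta){\cal E}-\eta^2/\lambda.
\]
Thus ${\cal E}\le12\gamma$ at every visit to step 2), and there are at most $1+6\sqrt\lambda\log(432\lambda)$ visits. On reaching step 4) we have $\|\xi\|_F^2\le\mu\gamma$. Hence
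\begin{equation}\label{end}
F_\gamma(Y)\le F_\gamma(Y_\gamma)+\gamma/2\le F^*+3\gamma.
\end{equation}
As $F_{\gamma/2}\le F_\gamma$, our supposition holds for the next value of $\gamma$.

\emph{The duality gap.} At termination, \eqref{xi} shows that $U\in\cU$ and $\ip UX=|X|_1$. Consider
\[
\chi(Y')=\ip{P^{1/2}(\Sigma+\rho U)P^{1/2}}{Y'}-\log\det Y'.
\]
This function is $\mu$-strongly convex on $\cY$, with $\chi(Y)=F(Y)$ and $\nabla\chi(Y)=\xi-\nabla b(Y)$. By \eqref{end}, $b(Y)\le3\gamma$. So Lemma \ref{barrier} gives, for all $Y'\in\cY$,
\[
\chi(Y')\ge F(Y)-\frac{\|\xi\|_F^2}{2\mu}-q\,b(Y)\ge F(Y)-4q\gamma.
\]
Let $X'$ maximize $\phi(\cdot,U)$ over those matrices in $\cX$ that are dominated by $3P$. In the original variables, we have shown that
\[
\phi(X',U)\le g(X)+\min\{\eps,\delta\}.
\]
This set contains $X^*$, and $\phi(X^*,U)\ge f^*\ge g(X)$. So \eqref{opt}, applied to this set, gives $B(X^*,X')\le\delta$. By Lemma \ref{metric}, $X'\preceq2X^*\prec3P$. The added constraint is therefore inactive, and by concavity $X'=X(U)$. Thus $f(U)-g(X)\le\eps$.

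\emph{The cost.} During a run we store $\nabla\Phi(W_i)$ and the inverses of $W_i$, $S_1(W_i)$, $S_2(W_i)$ and $S_3(W_i)$. Their initialization and the final test cost $\cO(qn^\omega)$. Since $P$ is diagonal, $R(W_i)$ is found by entrywise soft thresholding in $\cO(n^2)$ operations.

Let $\hH$ have inner dimension $m$, and let $A$ and $A'$ be the old and new values of a stored inverse. The Woodbury formula gives $A'-A$ in factored form, with inner dimension $m$, at cost $\cO(n^2m^{\omega-2})$. The identity
\[
A'^{\,q+1}-A^{q+1}=\sum_{i=0}^qA'^{\,i}(A'-A)A^{q-i}
\]
then updates \eqref{grad} at cost $\cO(qn^2m^{\omega-2})$. By Lemma \ref{sketch}, one step has expected cost $\cO(q^2n^2)$.

Since $M=\tO(\nu)$, a run has expected cost $\tO(n^\omega)$. Each visit to step 2) makes at most $5/3$ runs on average. So one value of $\gamma$ has expected cost
\[
\tO(n^\omega\sqrt\lambda)=\tO(n^{1+\omega/2}T/\sqrt\gamma).
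\]
The values of $\gamma$ decrease geometrically and exceed $\bar\gamma/2$. Summing over them completes the proof.
\end{proof}

The deterministic method can supply a matrix $P$ of small trace, so the two improvements combine.

\begin{corollary}\label{cor}
Let $\sigma=\max_i\Sigma_{ii}$. An $\eps$-optimal pair for problem \eqref{cov} and its dual can be found in an expected number of operations bounded by
\begin{itemize}
\item[1)] $\tO\big((1+\beta(\sigma+\rho))\,n^{2+\omega/2}/\sqrt\eps\big)$, or by
\item[2)] $\cO(n^4\log n)+\tO\big((1+\sigma/\rho)\,n^{2+\omega/2}/\sqrt\eps\big)$, independently of $\alpha$ and $\beta$.
\end{itemize}
With classical matrix multiplication, $2+\omega/2=3.5$.
\end{corollary}

\begin{proof}
For 1), take $P=\beta I$ in Theorem \ref{main-lr}. For 2), first use Theorem \ref{main-cov} with accuracy $\delta$. At cost $\cO(n^4\log n)$, this gives $V$ with $f(V)-f^*\le\delta$. By \eqref{near}, the diagonal matrix $P'=2P(X(V))$ satisfies $X^*\preceq P'$ and $\tr P'\le4r(X^*)\le12n/\rho$. Put $P=2(P'^{-1}+\beta^{-1}I)^{-1}$. Since $(X^*)^{-1}$ dominates both $P'^{-1}$ and $\beta^{-1}I$, condition \eqref{P} holds. Also $P\preceq2P'$, so $\ip{\Sigma+\rho I}P\le24n(1+\sigma/\rho)$. Now apply Theorem \ref{main-lr}.
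\end{proof}

\section{Concluding remarks}\label{sec-end}

We have improved the estimate $\cO(\rho\beta n^4/\sqrt\eps)$ of \cite{Lu09} in two respects. Local norms replace $\rho\beta$ by $\min\{1,\rho\lambda_{\max}(X^*)\}$, at the price of $\cO(n\log n)$ additional iterations. This needs no assumption on the data. Low-rank updates lower the exponent of $n$ from $4$ to $3.5$, at the price of logarithmic factors and a dependence on the largest sample variance, which equals one for standardized data.

These are worst-case upper bounds in exact arithmetic. We have not optimized the constants, studied rounding errors or run experiments, and we claim no matching lower bound. For very small $\eps$, or for well-conditioned problems without eigenvalue constraints, the methods with logarithmic dependence on $1/\eps$ mentioned in the introduction can be faster. It remains open whether the term $n^4\log n$ in Corollary \ref{cor} can be removed, and whether the exponent $3.5$ can be attained with no dependence on $\Sigma$.

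\end{document}
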